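# Geometric scaling with a random oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric scaling maximizes $c\cdot x$ over a $0/1$-polytope in $\mathbb R^n$ by repeatedly asking an oracle for a vertex that beats the current one by a sufficient margin. Depending on the answers, a scaling phase takes anywhere from one to a linear number of augmentations. We ask how many it takes when the answers are uniformly random. We show that the worst-case expected number is $\Theta(\sqrt{n\log n})$ per phase, and $\Theta(\sqrt{n\log n}\,\min\{\log nC,\,n\log n\})$ in total when $c$ is integer and $\|c\|_\infty\le C$. No oracle whose preferences are independent of the instance improves on this by more than a polylogarithmic factor. We also determine, up to a constant, how the complexity depends on the scaling factor.

## 1. Introduction

Many linear optimization algorithms leave open which improving move is taken, and their performance depends on that choice. Choosing at random is a classical remedy. For the simplex method, it led to the subexponential bounds of Kalai [5] and of Matoušek, Sharir, and Welzl [8]. In global optimization, Zabinsky, Wood, Steel, and Baritompa [11] showed that sampling uniformly among the improving points of a finite domain reaches an optimum in logarithmically many steps on average. On a $0/1$-polytope in $\mathbb R^n$, this amounts to $O(n)$ steps.

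We study random choices in geometric scaling, a method due to Schulz and Weismantel [10] and developed by Le Bodic, Pavelka, Pfetsch, and Pokutta [6]. Let $P\subset\mathbb R^n$ be a $0/1$-polytope with vertex set $v(P)$, and let $c\in\mathbb Z^n$ satisfy $\|c\|_\infty\le C$. To maximize $c\cdot x$ over $P$, the method maintains a vertex $\tilde x$ and a threshold $\mu$. In an *augmentation*, an oracle replaces $\tilde x$ by a point of
$$
\mathcal S(\mu,\tilde x)=\bigl\{x\in v(P): c\cdot(x-\tilde x)>\mu\|x-\tilde x\|_1\bigr\}.
$$
When this set is empty, $\mu$ is halved and a new *phase* begins.

A phase has at most $2n$ augmentations [6, 10]. Deza, Pokutta, and Pournin [2] observed that a well-chosen answer always ends the phase at once, and stressed that the gap between these two bounds is due to the oracle. They also gave a simplex on which every oracle needs $n/3$ augmentations in total. Recently, Deza and Pokutta [1] proved that no execution has more than $5n^2\ln n$ augmentations. They further showed that maximum-ratio augmentation (MRA), the oracle that maximizes $c\cdot(x-\tilde x)/\|x-\tilde x\|_1$, can require $\Omega(n^{3/2})$.

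These results concern the best, the worst, and the greedy answer. The cost of a typical answer does not seem to have been considered. Call *uniform oracle* the one that returns a uniformly random point of $\mathcal S(\mu,\tilde x)$, independently at each call. Throughout, $n\ge2$, $C\ge1$, $\log$ is the binary logarithm, and implied constants are absolute.

**Theorem 1.1.** *The worst-case expected number of augmentations of geometric scaling with the uniform oracle is*
$$
\Theta\Bigl(\sqrt{n\log n}\,\min\{\log nC,\ n\log n\}\Bigr).
$$
*In particular, it is $\Theta\bigl((n\log n)^{3/2}\bigr)$ when $c$ is unrestricted.*

The latter bound is smaller than the general upper bound of [1] by a factor of order $\sqrt{n/\log n}$. When $C$ is polynomial in $n$, the expected number of augmentations is $O(\sqrt n\log^{3/2}n)$, which is sublinear. By comparison, MRA can require $\Omega(n\sqrt{\log C})$ augmentations when $2\le C\le 2^n$ [1, Proposition 4.4]. Hence a random answer is asymptotically better in the worst case than the greedy one whenever $\log C=o(n/\log n)$.

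Now call an oracle *oblivious* if it answers according to preference orders on $\{0,1\}^n$ that are chosen, possibly at random, without regard to the instance. The precise definition is in Section 5. The uniform oracle is nearly optimal in this class.

**Theorem 1.2.** *If $C\ge n^2$, every oblivious oracle requires*
$$
\Omega\Bigl(\sqrt{n/\log n}\,\min\{\log C,\ n\}\Bigr)
$$
*augmentations in expectation on some instance.*

Finally, one may divide $\mu$ by a number $\alpha$ instead of $2$, as proposed in [2]. This trades the number of phases against their length, and we determine the tradeoff for the uniform oracle. Put
$$
T=\frac{\min\{\log nC,\ n\log n\}}{\log\alpha}
\qquad\text{and}\qquad
\psi(\beta)=\sqrt{\beta n\log(1+n/\beta)}.
$$

**Theorem 1.3.** *If $2\le\alpha\le n$, the worst-case expected number of augmentations with the uniform oracle and scaling factor $\alpha$ is*
$$
\Theta\bigl(T\sqrt{n\log n}+\psi(\alpha T)\bigr).
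$$

Section 2 describes the algorithm and counts its phases. The two halves of Theorem 1.1 are proved in Sections 3 and 4, Theorem 1.2 in Section 5, and Theorem 1.3 in Section 6. Section 7 compares these results with what deterministic oracles achieve.

## 2. Geometric scaling

Fix $\alpha$ with $2\le\alpha\le n$, and note that $T\ge1$. An *instance* consists of $P$, $c$, a vertex $x^0$ of $P$, and a number $\mu_0>\|c\|_\infty$.

> **Algorithm 1** (geometric scaling)
>
> 1. Set $\mu\leftarrow\mu_0$ and $\tilde x\leftarrow x^0$.
> 2. While $\mathcal S(\mu,\tilde x)$ is non-empty, replace $\tilde x$ by the point of that set returned by the oracle.
> 3. If $\mu<1/n$, return $\tilde x$. Otherwise set $\mu\leftarrow\mu/\alpha$ and go to Line 2.

We call *phase $\mu$* the execution of Line 2 with threshold $\mu$. The stopping test comes one phase later than in [2], so that the output is optimal for every $\alpha$. This does not affect our lower bounds, which only use phases with $\mu\ge1/n$. We do not use early stopping.

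The *length* of an augmentation from $\tilde x$ to $x$ is $\|x-\tilde x\|_1$. The *gap* of a vertex $x$ is $\max\{c\cdot(y-x):y\in v(P)\}$. We rely on two known facts.

**Remark 2.1** ([2]). If $x\in\mathcal S(\mu,\tilde x)$, then $\mathcal S(\mu,x)\subseteq\mathcal S(\mu,\tilde x)$ by the triangle inequality.

**Remark 2.2** ([6, 10]). When phase $\mu$ starts, $\mathcal S(\alpha\mu,\tilde x)$ is empty, so the gap of $\tilde x$ is at most $\alpha\mu n$. An augmentation reduces the gap by more than $\mu$ times its length. The lengths of the augmentations in a phase therefore sum to at most $\alpha n$.

Call a threshold $\mu=\mu_0/\alpha^i$ *active* if some non-zero $v\in\{-1,0,1\}^n$ satisfies
$$
\mu<\frac{c\cdot v}{\|v\|_1}\le\alpha\mu. \tag{1}
$$
The first augmentation of a phase provides such a vector, so augmentations only occur at active thresholds. The next lemma is a variant of Goemans' bound on geometric sequences of subset sums (see [3, 9]).

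**Lemma 2.3.** *There are $O(T)$ active thresholds.*

*Proof.* The ratio in (1) lies in $[1/n,C]$, so at most $2+\log_\alpha nC$ thresholds are active.

For the other bound, keep every third active threshold. This gives $\mu_1<\dots<\mu_r$ with $\mu_{i+1}\ge\alpha^3\mu_i$. Let $v^i$ satisfy (1) for $\mu_i$, and put $w^i=\lceil n/\|v^i\|_1\rceil v^i$. Then $n\mu_i<c\cdot w^i\le2\alpha n\mu_i$, and hence $c\cdot w^{i+1}>\alpha\, c\cdot w^i$.

It follows that the combinations of $w^1,\dots,w^r$ with coefficients in $\{0,\dots,\lfloor\alpha\rfloor-1\}$ have distinct scalar products with $c$. They are integer vectors with coordinates at most $n^2r$ in absolute value, so
$$
\lfloor\alpha\rfloor^r\le(3n^2r)^n.
$$
As $\alpha\ge2$, this first gives $r=O(n\log n)$, and then $r=O(n\log n/\log\alpha)$. ∎

## 3. Upper bounds for the uniform oracle

By Remark 2.2, long augmentations are rare with any oracle. With the uniform oracle, a short augmentation is only likely once $\mathcal S(\mu,\tilde x)$ is about as small as a Hamming ball of small radius, and from then on the phase ends quickly.

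For an integer $1\le k\le n$, put
$$
b_k=\sum_{j=0}^k\binom nj\qquad\text{and}\qquad h(k)=1+k\ln(en/k).
$$
Since $b_k\le(en/k)^k$, we have $\sum_{j=1}^{b_k}1/j\le h(k)$. Only the case $a=0$ of the following lemma is needed before Section 6.

**Lemma 3.1.** *Let $a\ge0$ be an integer. Say that an augmentation in phase $\mu$ is* marked *if it has length at most $k$ and ends at a vertex $x$ with $|\mathcal S(\mu,x)|\ge a$. If $|\mathcal S(\mu,\tilde x)|=s$, then with the uniform oracle the expected number of marked augmentations in the rest of the phase is at most*
$$
G(s)=\sum_{i=a+1}^{\min\{s,\,a+b_k\}}\frac1i .
$$

*Proof.* We use induction on $s$, the case $s=0$ being clear. List the points of $\mathcal S(\mu,\tilde x)$ as $x^1,\dots,x^s$ by non-increasing objective value. By Remark 2.1, $\mathcal S(\mu,x^j)$ is contained in $\{x^1,\dots,x^{j-1}\}$.

The move to $x^j$ can thus only be marked if $j>a$ and $x^j$ is within distance $k$ of $\tilde x$. The number of such $j$ is at most $g=\min\{\max\{s-a,0\},b_k\}$, which is the number of terms of $G(s)$. As $G$ is non-decreasing, the expectation is at most
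$$
\frac gs+\frac1s\sum_{j=1}^sG(j-1).
$$
A term $1/i$ of $G(s)$ is missing from $G(j-1)$ for exactly $i$ values of $j$. Hence $\sum_jG(j-1)=sG(s)-g$, and the displayed quantity equals $G(s)$. ∎

For $a=0$ and $k=n$, this is the harmonic bound for uniform search [11].

**Theorem 3.2.** *If $\alpha=2$, the uniform oracle performs at most $(2+o(1))\sqrt{n\ln n}$ augmentations per phase in expectation, and $O(T\sqrt{n\log n})$ in total.*

*Proof.* By Remark 2.2, a phase has at most $2n/k$ augmentations longer than $k$. By Lemma 3.1 with $a=0$, it has at most $h(k)$ others in expectation. Take $k=\min\{n,\lceil2\sqrt{n/\ln n}\,\rceil\}$ and apply Lemma 2.3. ∎

**Remark 3.3.** Exact uniformity is not required. If each point is returned with probability between $1/(\lambda s)$ and $\lambda/s$, the same induction proves Lemma 3.1 with $\lambda^2G$ in place of $G$. When membership in $v(P)$ can be tested in polynomial time, such a sampler can be implemented in randomized polynomial time with an NP oracle [4].

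## 4. Worst-case instances for the uniform oracle

When proving lower bounds, we assume that $n$ exceeds a sufficiently large absolute constant. For bounded $n$, these bounds only ask for one augmentation. In this section, $\alpha$ is arbitrary in $[2,n]$.

Let $m=\lfloor n/4\rfloor$ and $D=0.49\,m$. We write points as $(z,u,y)$ with $z\in\{0,1\}^{2m}$ and $u,y\in\{0,1\}^m$, and set any remaining coordinates to zero. The block $u$ is a counter that carries the objective, and the block $z$ keeps the phases apart. A counter and a cost-free code are combined in a similar way in [1]. The block $y$ makes the least useful answers the most numerous.

By Hoeffding's inequality and a union bound, there are points $g^0,\dots,g^{n^2}$ of $\{0,1\}^m$ whose pairwise distances lie in $[D,1.1D]$. Put $z^t=(g^{\lfloor t/2\rfloor},g^{\lceil t/2\rceil})$. Then
$$
D\le\|z^t-z^{t-1}\|_1\le1.1D,\qquad \|z^t-z^{t'}\|_1\ge2D\ \text{ if }|t-t'|\ge2. \tag{2}
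$$

Let $R\le n^2$, $L$, and $k\le m$ be positive integers. They will be the number of phases that matter, the number of layers per phase, and a bound on the number of ones in $y$. For $1\le t\le R$, put
$$
q_t=\alpha^{3(t-1)}\qquad\text{and}\qquad\nu_t=q_t/k.
$$
Let $\varepsilon_i$ be $1$ if $L$ divides $i$ and $0$ otherwise. Define target gaps by $\delta_0=0$ and
$$
\delta_i=\delta_{i-1}+8q_t+\tfrac43\varepsilon_i\nu_tD\qquad(1\le i\le RL,\ t=\lceil i/L\rceil).
$$
Note that $\nu_1+\dots+\nu_t\le\frac87\nu_t$. Therefore, if $\beta\ge2$ and $Lk\le\beta D/64$, then
$$
\delta_{tL}+q_t\le\Bigl(\frac\beta7+\frac{32}{21}+\frac\beta{64}\Bigr)\nu_tD\le\beta\nu_tD. \tag{3}
$$

A *layered instance* is given by a vector $w\in\mathbb Z^m$, points $u^0=0,u^1,\dots,u^{RL}$ of $\{0,1\}^m$, and non-empty sets $Y_0,\dots,Y_{RL}$ of points of $\{0,1\}^m$ with at most $k$ ones. Writing $d_i=w\cdot u^i$, we require for $1\le i\le RL$ and $t=\lceil i/L\rceil$ that

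- **(a)** $|d_i-\delta_i|\le q_t$;
- **(b)** $\nu_t\|u^i-u^{i-1}\|_1\le2q_t+(d_i-d_{i-1})/7$.

The polytope $P$ is the convex hull of the *layers*
$$
X_i=\{z^{\lfloor i/L\rfloor}\}\times\{u^i\}\times Y_i\qquad(0\le i\le RL),
$$
and the objective is $c=(0,-w,0)$. The initial vertex lies in $X_{RL}$, and $\mu_0$ is any number $\alpha^j/k$, with $j$ an integer, that exceeds $\|c\|_\infty$.

**Lemma 4.1.** *In a layered instance with $Lk\le\alpha D/64$, the following hold for $1\le t\le R$.*

*(i) If $\tilde x\in X_i$ and $(t-1)L<i\le tL$, then $X_{i-1}\subseteq\mathcal S(\nu_t,\tilde x)\subseteq X_0\cup\dots\cup X_{i-1}$.*

*(ii) If $\tilde x\in X_{tL}$ and $\mu\ge\alpha\nu_t$, then $\mathcal S(\mu,\tilde x)$ is empty.*

*(iii) If $Lk\le D/32$, then with any oracle, phase $\nu_t$ starts in $X_{tL}$ and ends in $X_{(t-1)L}$. Throughout this phase, $\mathcal S(\nu_t,\tilde x)\subseteq X_{(t-1)L}\cup\dots\cup X_{tL-1}$.*

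*Proof.* By (a), the difference $\Delta=d_i-d_{i-1}$ is at least $6q_t+\frac43\varepsilon_i\nu_tD$. In particular, the $d_i$ increase and $d_i$ is the gap of the points of $X_i$. This gives the second inclusion in (i). If $x\in X_{i-1}$, then (2), (b), and the bound $2k$ on distances in the last block give
$$
\nu_t\|x-\tilde x\|_1\le1.1\,\varepsilon_i\nu_tD+4q_t+\Delta/7<\Delta,
$$
which proves the first inclusion.

Let $\tilde x\in X_{tL}$. Its gap is at most $\alpha\nu_tD$ by (a) and (3), and every better vertex is at distance at least $D$ by (2). This proves (ii).

If $Lk\le D/32$, then (3) with $\beta=2$ bounds that gap by $2\nu_tD$. The layers of index less than $(t-1)L$ are at distance at least $2D$ from $\tilde x$, so they miss $\mathcal S(\nu_t,\tilde x)$. By Remark 2.1, a phase $\nu_t$ that starts in $X_{tL}$ satisfies the inclusion in (iii), and by (i) it can only end in $X_{(t-1)L}$.

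Finally, (i) implies $\nu_R<\|c\|_\infty$, so $\mu$ takes each of the values $\nu_R,\dots,\nu_1$. By (ii), the algorithm does not leave $X_{tL}$ before phase $\nu_t$. Now (iii) follows by downward induction on $t$. ∎

A binary counter spans only $O(n)$ scales, whereas we need up to order $n\log n$. Subset sums of $n$ numbers are known to span that many scales (see [3]). We need these sums to be sparse and accurate as well, and we obtain them by the inclusion–exclusion idea behind Lindström's coin-weighing schemes [7].

Let $B=2^s$ be the power of two with $n^{1/8}\le B<2n^{1/8}$.

**Lemma 4.2.** *For every integer $1\le M\le m/8$, there is $w\in\mathbb Z^m$ with $\|w\|_\infty\le B^M$ and the following property. For every real $0\le\delta<B^M$, some $u\in\{0,1\}^m$ with at most $n^{1/3}$ ones satisfies $|w\cdot u-\delta|\le\max\{1,\delta/n^2\}$.*

*Proof.* Form $p=\lfloor m/(2B^2)\rfloor$ groups of $2B^2$ coordinates, and let $w$ vanish on the other coordinates. Note that $p\ge\max\{25,m/(4B^2)\}$. Assign each exponent $e\in\{0,\dots,M-1\}$ to the group $e\bmod p$. Each group receives at most $B^2/2$ exponents.

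Consider a group with exponents $e_1<\dots<e_r$. At least half of the $B^2$ subsets of $\{1,\dots,2s\}$ have size at most $s$. We can therefore choose distinct subsets $A_1,\dots,A_r$ with $s\ge|A_1|\ge\dots\ge|A_r|$. Let the coordinates of $w$ in this group be the numbers $\pm f(E)$, where
$$
f(E)=\sum_{j:\,A_j\subseteq E}B^{e_j}\qquad(E\subseteq\{1,\dots,2s\}).
$$
They are less than $B^M$ in absolute value. For every subset $F$ disjoint from $A_i$, inclusion–exclusion gives
$$
\sum_{E\subseteq A_i}(-1)^{|A_i\setminus E|}f(E\cup F)=\sum_{j:\,A_j\setminus F=A_i}B^{e_j}.
$$
The index $i$ appears on the right. Any other index $j$ that appears satisfies $|A_j|>|A_i|$, and hence $e_j\le e_i-p$. So the sum equals $B^{e_i}$ up to a relative error of $2B^{-p}$, and there is no error if $e_i<p$.

There are at least $B$ choices of $F$, and they use disjoint sets of coordinates. Thus, for every integer $0\le\lambda<B$, the number $\lambda B^{e_i}$ is a subset sum within the group, up to the same relative error.

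Write $\lfloor\delta\rfloor$ in base $B$ and represent its $25$ leading digits in this way. Their exponents belong to distinct groups, and at most $50B^2\le n^{1/3}$ coordinates are used. If there are at most $25$ digits, the error is less than $1$. Otherwise it is at most $\delta B^{-24}+2\delta B^{-p}\le\delta/n^2$. ∎

**Lemma 4.3.** *Let $R=\max\{1,\lfloor T/1000\rfloor\}$. If $k\ge n^{1/3}$, $L\le m/10$, and $Lk\le\alpha D/64$, then (a) and (b) can be satisfied with $\|w\|_\infty\le C$.*

*Proof.* Suppose first that $R=1$ or $C<n^4$. We claim that $\nu_R\le1/7$ and $\delta_{RL}\le m$. If $R=1$, this holds because $\nu_1=1/k$ and $\delta_L=8L+4D/(3k)$. Otherwise $\alpha^{3R}\le(nC)^{3/1000}\le k$. Then $\nu_R\le\alpha^{-3}$, and (3) gives $\delta_{RL}\le\alpha\nu_RD\le m$.

Take $w=(1,\dots,1)$, and let $u^i$ have ones in its first $\lfloor\delta_i\rfloor$ coordinates. Condition (a) holds because $q_t\ge1$, and (b) holds because $\|u^i-u^{i-1}\|_1=d_i-d_{i-1}$.

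Now suppose that $R\ge2$ and $C\ge n^4$. Let $M$ be the largest integer with $M\le m/8$ and $B^M\le C$. By (3),
$$
\delta_{RL}\le n\alpha^{3R}\le n\min\{nC,n^n\}^{3/1000}<\min\{C/B,\ B^{\lfloor m/8\rfloor}\}\le B^M.
$$
Take $w$ from Lemma 4.2, and for $i\ge1$ let $u^i$ be the point it provides for $\delta_i$. Condition (a) holds because $\delta_i\le\alpha\nu_tD\le n^2q_t$, and (b) holds because $\|u^i-u^{i-1}\|_1\le2k$. ∎

**Theorem 4.4.** *There is an instance on which every oracle performs $\Omega(T)$ augmentations, and on which the uniform oracle performs $\Omega(\sqrt{n\log n})$ augmentations in expectation in each of $\Omega(T)$ phases.*

*Proof.* Let $k$ be the least power of two that is at least $\sqrt{n/\log n}$, and let $L=\lfloor D/(32k)\rfloor$. Then $L=\Theta(\sqrt{n\log n})$ and
$$
L\le\tfrac13\sqrt{n\log n}\le k\log(m/k)\le\log\binom mk .
$$
We can thus choose the sets $Y_i$ with $|Y_i|=2^{i\bmod L}$. Take $R$, $w$, and the points $u^i$ from Lemma 4.3. By Lemma 4.1(iii), every oracle augments in each of the phases $\nu_R,\dots,\nu_1$.

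Consider the uniform oracle at a point of $X_i$ during phase $\nu_t$, with $i>(t-1)L$. By Lemma 4.1, all of $X_{i-1}$ is available, and no layer of index below $(t-1)L$ is. The probability of moving to $X_{i-j}$ is therefore either zero or at most $|Y_{i-j}|/|Y_{i-1}|=2^{1-j}$.

Given the past, each augmentation thus lowers the index by at most $\sum_{j\ge1}j2^{1-j}=4$ in expectation. The phase lowers it by $L$, so its expected number of augmentations is at least $L/4$. ∎

Theorem 1.1 follows from Theorems 3.2 and 4.4. When $\alpha=2$, the above instance allows $\mu_0$ to be any power of two greater than $\|c\|_\infty$.

## 5. Worst-case instances for oblivious oracles

In this section, $\alpha=2$. An oracle is *oblivious* if it is described by total orders $\prec_{p,r}$ on $\{0,1\}^n$, one for each pair of non-negative integers $p$ and $r$. The orders may be drawn from any joint distribution that does not depend on the instance. After $p$ halvings, and $r$ augmentations in the current phase, the oracle returns the first point of $\mathcal S(\mu,\tilde x)$ for $\prec_{p,r}$.

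Independent uniform orders give the uniform oracle. The class also contains depth-first search with a prescribed or random branching order, and the optimization of an auxiliary objective unrelated to the instance.

Such an oracle need not favor large layers. We will instead arrange that the next layer almost fills a Hamming ball that contains all the better answers, and then hide the counter by a random symmetry.

Assume that $C\ge n^2$, and put
$$
\ell=\lceil\log n\rceil+3,\qquad L=\bigl\lfloor\sqrt{m/(8\ell)}\bigr\rfloor,\qquad k=4L,
$$
$$
M=\min\{m,\lfloor\log C\rfloor\},\qquad R=\lfloor(M-\log n)/3\rfloor .
$$
Then $Lk\le D/32$ and $R=\Omega(\min\{\log C,n\})$.

Let $w=(1,2,\dots,2^{M-1},0,\dots,0)$. For $i\ge1$ and $t=\lceil i/L\rceil$, let $d_i$ be $\delta_i$ rounded down to a multiple of $q_t=8^{t-1}$. By (3), $d_i<nq_t\le2^M$, so we can take for $u^i$ the binary expansion of $d_i$. Condition (a) clearly holds.

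For $(t-1)L\le i\le tL$, the integers $d_i$ are multiples of $q_t/8$ smaller than $nq_t$. The corresponding points $u^i$ are therefore supported on a common set $W_t$ of at most $\ell$ coordinates. As $\ell\le2k$, condition (b) holds too.

For $(t-1)L\le i<tL$, put
$$
\rho_i=\sum_{j=(t-1)L+1}^{i}\|u^j-u^{j-1}\|_1,
$$
and put $\rho_{RL}=0$. The first term of this sum is at most $\ell$. The other terms come from repeatedly adding $8q_t$, which changes the digit of weight $2^e\cdot8q_t$ at most $1+L/2^e$ times. Hence $\rho_i\le2L+2\ell\le k$. We complete the layered instance by letting $Y_i$ consist of all the points with at most $\rho_i$ ones.

For $(t-1)L\le i<tL$, let $o^i=(z^{t-1},u^i,0)$, and let $Q_t$ consist of $W_t$ and the coordinates of the block $y$. Denote by $Z_i$ the set of points obtained from $o^i$ by flipping at most $\rho_i$ coordinates in $Q_t$. If $(t-1)L\le j\le i$, then $\|u^i-u^j\|_1+\rho_j\le\rho_i$. Therefore
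$$
X_{(t-1)L}\cup\dots\cup X_i\subseteq Z_i. \tag{4}
$$
Moreover, $X_i$ consists of the points of $Z_i$ that agree with $o^i$ on $W_t$.

Let $\sigma$ be a uniformly random symmetry of the cube $\{0,1\}^n$.

**Lemma 5.1.** *For any fixed total order on $\{0,1\}^n$, the first point of $\sigma(Z_i)$ belongs to $\sigma(X_i)$ with probability at least $1-1/(2L)$.*

*Proof.* Describe each point of the cube by the set of coordinates where it differs from $o^i$. A permutation of $Q_t$ acts on these sets, and so defines a symmetry $\pi$ of the cube that fixes $o^i$ and preserves $Z_i$. Choose this permutation uniformly and independently of $\sigma$. Since $\sigma\pi$ is distributed like $\sigma$, it suffices to prove the statement for $\sigma\pi$.

Condition on $\sigma$. The first point of $\sigma\pi(Z_i)=\sigma(Z_i)$ is $\sigma(x)$ for some $x\in Z_i$ that does not depend on $\pi$. It belongs to $\sigma\pi(X_i)$ exactly when $\pi^{-1}(x)$ agrees with $o^i$ on $W_t$.

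The coordinates where $\pi^{-1}(x)$ differs from $o^i$ form a uniformly random subset of $Q_t$ of a fixed size, at most $k$. This subset meets $W_t$ with probability at most $\ell k/m\le1/(2L)$. ∎

*Proof of Theorem 1.2.* Apply $\sigma$ to $P$ and $x^0$, apply the corresponding signed permutation to $c$, and keep $\mu_0$. The sets $\mathcal S(\mu,\tilde x)$ are transformed by $\sigma$, so Lemma 4.1 holds for the layers $\sigma(X_i)$.

Fix the orders of the oracle and an integer $1\le t\le R$. Let $p=\log(\mu_0/\nu_t)$. By Lemma 5.1 and a union bound, the following holds with probability at least $1/2$: for every $0\le r<L$ and $i=tL-1-r$, the first point of $\sigma(Z_i)$ for $\prec_{p,r}$ lies in $\sigma(X_i)$.

Suppose this happens. Phase $\nu_t$ starts in $\sigma(X_{tL})$. Whenever it is at a point of $\sigma(X_{i+1})$ with $(t-1)L\le i<tL$, Lemma 4.1 and (4) show that the set submitted to the oracle contains $\sigma(X_i)$ and is contained in $\sigma(Z_i)$. By induction on $r$, the phase descends one layer at a time, and so it has $L$ augmentations.

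The total number of augmentations, averaged over $\sigma$ and the orders, is thus at least $RL/2$. Some fixed $\sigma$ gives the required instance. ∎

The bounds of Theorems 1.1 and 1.2 differ by a factor $O(\log n)$ when $C\le2^n$, and $O(\log^2n)$ in general. We do not know whether some oblivious oracle beats the uniform one by an unbounded factor.

## 6. The tradeoff between scaling and sampling

We return to an arbitrary $\alpha$ in $[2,n]$. The argument of Section 3 bounds the expected length of a phase by $O(\psi(\alpha))$, and so gives $O(T\psi(\alpha))$ in total. This overcounts. While the gap is large, the candidates discarded by the uniform oracle are discarded for good, so this part of the work is shared among the phases.

The function $\psi$ is increasing, lies between $n$ and $2n$ for $\beta\ge n$, and satisfies $\psi(\lambda\beta)\le\sqrt\lambda\,\psi(\beta)$ for $\lambda\ge1$. For $1\le\beta\le n$, put
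$$
\kappa(\beta)=\sqrt{\beta n/\log(1+n/\beta)}.
$$
This function is increasing, and $\sqrt{n/\beta}\le n/\kappa(\beta)\le n/\beta$. Consequently $1\le\kappa(\beta)\le n$, and
$$
\frac{\beta n}{\kappa(\beta)}=\psi(\beta),\qquad \kappa(\beta)\log\frac{2n}{\kappa(\beta)}=\Theta(\psi(\beta)). \tag{5}
$$

**Lemma 6.1.** *On every instance, the uniform oracle performs $O(T\sqrt{n\log n}+\psi(\alpha T))$ augmentations in expectation.*

*Proof.* Call an augmentation in phase $\mu$ *late* if it ends at a vertex with gap at most $2\mu n$, and *early* otherwise.

Apart from the first one, the late augmentations of a phase have total length at most $2n$. By Lemma 3.1 with $a=0$, their expected number is at most $1+2n/k+h(k)$ for every $k$. Take $k=\lceil\kappa(1)\rceil$. By (5) and Lemma 2.3, there are $O(T\sqrt{n\log n})$ late augmentations in expectation.

To count the early ones, take instead $k=\lceil\kappa(\alpha T)\rceil$ if $\alpha T\le n$, and $k=n$ otherwise. In the first case, Remark 2.2 and Lemma 2.3 bound the number of augmentations longer than $k$ by $O(\alpha nT/k)=O(\psi(\alpha T))$. In the second case there are none.

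It remains to count the early augmentations of length at most $k$. Let $N(\mu)$ be the number of vertices with gap at most $\mu n$. If $x$ has gap greater than $2\mu n$, then all these vertices belong to $\mathcal S(\mu,x)$. The augmentations in question are therefore marked for $a=N(\mu)$. Moreover, $|\mathcal S(\mu,\tilde x)|\le N(\alpha\mu)$ at the start of phase $\mu$, by Remark 2.2. So Lemma 3.1 bounds their expected number in this phase by the sum of $1/i$ over the integers $i$ such that
$$
N(\mu)<i\le\min\{N(\alpha\mu),\ N(\mu)+b_k\}.
$$
These ranges do not depend on the execution, and they are disjoint for distinct thresholds. The terms with $i\le b_k$ thus contribute at most $h(k)$ over all phases. The terms with $i>b_k$ contribute at most $1$ per active threshold, since a range has at most $b_k$ elements. The total is $h(k)+O(T)$, and $h(k)=O(\psi(\alpha T))$. ∎

**Lemma 6.2.** *If $\psi(\alpha T)\ge T\sqrt n$, then on some instance the uniform oracle performs $\Omega(\psi(\alpha T))$ augmentations in expectation.*

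*Proof.* Take $R$ as in Lemma 4.3 and put $\beta=\min\{\alpha R,n\}$, so that $\psi(\beta)=\Theta(\psi(\alpha T))$. Let
$$
k=\Bigl\lceil\frac{\kappa(\beta)}{100}\Bigr\rceil\qquad\text{and}\qquad
L=\Bigl\lfloor\min\Bigl\{\frac{\alpha D}{64k},\ \frac{k\log(m/k)}{20R}\Bigr\}\Bigr\rfloor .
$$
Then $n^{1/3}\le k\le m/20$ and $m/k\ge2n/\kappa(\beta)$. By (5), both terms of the minimum are $\Omega(\psi(\beta)/R)$. Hence $L=\Omega(\sqrt n)$ and $RL=\Omega(\psi(\alpha T))$.

We also have $20RL\le\log\binom mk\le m$. So Lemma 4.3 applies, and we can complete a layered instance with sets of sizes
$$
|Y_i|=2^{\,i+L\lfloor i/L\rfloor}.
$$

Suppose that phase $\nu_t$ starts in $X_{tL}$, and consider an augmentation from $X_i$ with $i>(t-1)L$. By Lemma 4.1(i), it leads to $X_{i-j}$ with probability at most $|Y_{i-j}|/|Y_{i-1}|\le2^{1-j}$. As in the proof of Theorem 4.4, the phase has at least $L/4$ augmentations in expectation.

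The probability that such an augmentation leads to an index below $(t-1)L$ is at most
$$
\frac1{|Y_{(t-1)L}|}\sum_{j<(t-1)L}|Y_j|\le2^{-L}.
$$
The phase therefore visits $X_{(t-1)L}$ with probability at least $1-L2^{-L}$. If it does and $t\ge2$, then phase $\nu_{t-1}$ starts in that layer, by Lemma 4.1(ii).

Phase $\nu_R$ starts in $X_{RL}$, again by Lemma 4.1(ii). So each phase $\nu_t$ starts in $X_{tL}$ with probability at least $1-RL2^{-L}\ge1/2$. The expected total is at least $RL/8$. ∎

Theorem 1.3 follows from Lemmas 6.1 and 6.2 together with Theorem 4.4, which covers the case $\psi(\alpha T)<T\sqrt n$. It shows that, for objectives of moderate size, no constant scaling factor is optimal.

**Corollary 6.3.** *Assume that $\Lambda=\log nC$ satisfies $4\le\Lambda\le n^{1/3}$. The minimum over $\alpha\in[2,n]$ of the worst-case expected number of augmentations with the uniform oracle is*
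$$
\Theta\Bigl(\sqrt{n\log n}\ \frac{\Lambda}{\log\Lambda}\Bigr),
$$
*and $\alpha=\sqrt\Lambda$ achieves this order.*

*Proof.* If $\alpha=\sqrt\Lambda$, then $T=2\Lambda/\log\Lambda\ge\alpha$, so $\psi(\alpha T)\le T\psi(1)$. This gives the upper bound. If $\alpha\le\Lambda^2$, then $T\ge\Lambda/(2\log\Lambda)$. If $\alpha>\Lambda^2$, then $\psi(\alpha T)\ge\psi(\Lambda^2)=\Omega(\Lambda\sqrt{n\log n})$. ∎

In the same range, $\alpha=2$ gives $\Theta(\Lambda\sqrt{n\log n})$ and $\alpha=n$ gives $\Theta(n)$. The sublinear bound is thus lost when the scaling is too coarse.

## 7. A remark on deterministic oracles

Let $\alpha=2$. For oblivious oracles, the sublinear bound is also lost without randomness.

**Proposition 7.1.** *For every deterministic oblivious oracle, there is an instance with $\|c\|_\infty\le3n/2$ on which one phase has $\lfloor n/4\rfloor$ augmentations.*

*Proof.* Let $s=\lfloor n/4\rfloor$, which we may assume is positive, and fix an integer $p$ with $\mu_0=2^p>6s$. Let $z\in\{0,1\}^n$ have $3s-1$ ones, and let $e^1,\dots,e^s$ be distinct coordinate vectors outside its support. Number them so that, for every $j$, the point $z+e^j$ is the first of $z+e^j,\dots,z+e^s$ for $\prec_{p,j-1}$.

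Let $P$ be the convex hull of the points $z+e^j$ and of the origin, which is the initial vertex. Let $c=\sum_j(3s+3j)e^j$. The set $\mathcal S(\mu,0)$ is empty for $\mu\ge2$, and it contains all the other vertices for $\mu=1$. Moreover, $\mathcal S(1,z+e^j)=\{z+e^i:i>j\}$. The phase with threshold $1$ therefore visits $z+e^1,\dots,z+e^s$ in turn. ∎

At the other extreme, an oracle that knows the instance can end every phase with a single augmentation [2]. For example, it can maximize $c\cdot(x-\tilde x)-\mu\|x-\tilde x\|_1$ [1, Remark 5.3]. Lemma 2.3 and Theorem 4.4 then show how far the lower bound $n/3$ of [2], which holds for all oracles, can be raised.

**Corollary 7.2.** *With the best possible oracle, the worst-case number of augmentations of Algorithm 1 is $\Theta(\min\{\log nC,\ n\log n\})$.*

By Theorem 1.1, answering at random instead of optimally thus multiplies the worst-case number of augmentations by $\Theta(\sqrt{n\log n})$, for every $C$.
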